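\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Kh}{\widehat{\mathcal K}}
\allowdisplaybreaks

\begin{document}

\title{The Trace Test for Two Large Scale Covariance Matrices under Arbitrary Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The invariant test of Koo, Cho and Lim (2019) uses the trace of the
Beta-matrix. For populations with IID components, its null variance gets smaller as
the kurtosis does. We ask how small the variance can be when the population is
arbitrary. Let $n=n_1+n_2$, $p/n\to c\in(0,1)$ and $n_1/n\to\nu\in(0,1)$. Assuming
nothing about moments or about dependence between coordinates, we prove that the
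permutation variance of the trace is at least $2\nu(1-\nu)c^3(1-c)-o_P(1)$. The
constant is sharp. It is $c$ times the smallest value that IID components allow, and
populations built from Kerdock codes attain it with positive limiting probability.
We deduce a necessary and sufficient condition for the permutation law of the
studentized trace to be asymptotically normal. The condition holds for all
log-concave populations, and for heavy-tailed components with no fourth moment.
\end{abstract}

\section{Introduction}

Consider two independent samples in $\mathbb R^p$, of sizes $n_1$ and $n_2$, and the
problem of testing
\[
\mathcal H_0:\Sigma_1=\Sigma_2\quad\mbox{versus}\quad\mathcal H_1:\Sigma_1\ne\Sigma_2
\]
when $p$ is comparable to $n=n_1+n_2$. Koo, Cho and Lim (2019) and Zhang, Hu and Bai
(2020) base a test on the trace of the Beta-matrix. Their limit theorems, like the
underlying ones of Zheng (2012) and Bai et al.\ (2015), require each observation to be
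a linear image of IID components with a finite fourth moment. For a single sample
covariance matrix there are also limit theorems for elliptical populations (Hu et al.,
2019) and for log-concave populations with additional symmetry (Gu\'edon et al., 2014).
In all of these results the variance is computed from the assumed structure.

In the tables of Koo et al.\ (2019), the test is more powerful for uniform components
than for normal ones, because the trace fluctuates less. How far can this go? If some
population made the fluctuations vanish, the test could detect much closer
alternatives, and there would be no general reason to trust a normal approximation.
We show that no population does so, and we find the exact lower limit.

The trace is a sum of leverage scores, and its permutation variance is a function of
Mardia's sample kurtosis. This way of studying robustness goes back to Box and Watson
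(1962) and Mardia (1974), and the kurtosis estimators used by Zhang et al.\ (2020) are
of a similar form. The closest distribution-free inequalities that we know are those
of Mourtada (2022), who applies Jensen's inequality to exchangeable leverage scores,
and of Haikin, Zamir and Gavish (2018), who bound low spectral moments of random
subframes, with equiangular frames as extremal cases. Neither bounds the spread of
the leverage scores from below.

Section 2 states the lower bound and its consequences for size and power. Section 3
evaluates them at the settings of Koo et al.\ (2019), and Section 4 discusses their
scope. The proofs are collected in the Appendix.

\section{A studentized invariant statistic}

Let $x_1,\ldots,x_n$ be the pooled sample, the first $n_1$ vectors forming sample 1.
Our null hypothesis is that they are IID from one law $P=P_n$. We assume only that
\begin{equation}\label{eq:ass}
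\begin{gathered}
P\mbox{ gives mass zero to every hyperplane through the origin},\\
p/n\to c\in(0,1),\qquad n_1/n\to\nu\in(0,1).
\end{gathered}
\end{equation}
The first condition says that the Beta-matrix
$\mathbf B_n=n_1S_{n_1}(n_1S_{n_1}+n_2S_{n_2})^{-1}$ exists almost surely. The sample
covariance matrices $S_{n_l}$ are taken about zero. An unknown common mean is handled
by appending the coordinate $1$ to each observation, which amounts to centering at
the pooled mean.

Let $h_i=x_i^\top(\sum_jx_jx_j^\top)^{-1}x_i$ be the leverage scores. Then
$T_n=\tr\mathbf B_n=\sum_{i\le n_1}h_i$, and the statistic $\mathcal P_1$ of Koo et
al.\ (2019) is $T_n-(p-n_2)_+$. Given the unordered pooled sample, $T_n$ is the total
of a simple random sample of the scores. Its conditional mean is $n_1p/n$, and its
conditional (permutation) variance is
\[
\hat\sigma_n^2=\frac{n_1n_2}{n(n-1)}V_n,\qquad V_n=\sum_{i=1}^n\Big(h_i-\frac pn\Big)^2 .
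\]
Hence $\sigma_n^2=\Var\,T_n=\E\hat\sigma_n^2$. For IID components with excess kurtosis
$\Delta\ge-2$, the limiting variance in Koo et al.\ (2019) is $\nu(1-\nu)$ times
\begin{equation}\label{eq:iid}
c(1-c)\{2+\Delta(1-c)\}\ \ge\ 2c^2(1-c).
\end{equation}
Our main result shows that general populations can go lower, by exactly a factor $c$.

\begin{thm}\label{thm:1}
Assume \eqref{eq:ass}.
\begin{itemize}
\item[(i)] For all large $n$, $\Var\,V_n\le C(1+\E V_n)$, where $C$ depends only on $c$.
\item[(ii)] For every $\epsilon>0$, $\Pr\{V_n<2c^3(1-c)-\epsilon\}\to0$.
\item[(iii)] Let $p$ run through the powers of $4$. There are laws $P_n$ satisfying
\eqref{eq:ass}, with mean zero and identity covariance, and events of probability
tending to $e^{-1/c^2}$, conditionally on which $V_n\to2c^3(1-c)$ in probability.
\end{itemize}
\end{thm}
\begin{proof} See the Appendix. \end{proof}

Since $P_n$ is arbitrary, (ii) holds uniformly over populations. To prove it, we start
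from a much larger sample and delete observations one at a time, as Derezi\'nski and
Warmuth (2018) do for volume sampling. The deletions force the off-diagonal entries of
the hat matrix to differ in size, and those differences force the diagonal entries
apart.

Theorem \ref{thm:1} lets us studentize without modelling the population. Put
\[
\Kh=\frac{T_n-n_1p/n}{\hat\sigma_n},\qquad M_n=\max_i\Big|h_i-\frac pn\Big|,
\]
with $\Kh=0$ if $V_n=0$. Let $\mathcal D_n$ be the Kolmogorov distance between
$N(0,1)$ and the permutation law of $\Kh$.

\begin{thm}\label{thm:2}
Under \eqref{eq:ass}, $\mathcal D_n\to0$ in probability if and only if
\begin{equation}\label{eq:cond}
M_n/\sigma_n\to0\quad\mbox{in probability}.
\end{equation}
In that case $\Kh\overset{d}{\longrightarrow}N(0,1)$. Condition \eqref{eq:cond} holds
if $M_n\to0$ in probability, and also if $\sigma_n\to\infty$. Moreover,
$\E\mathcal D_n\le C/\sigma_n$ for all large $n$, where $C$ depends only on $c$ and $\nu$.
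\end{thm}

\begin{cor}\label{cor:3}
Under \eqref{eq:ass}, condition \eqref{eq:cond} holds in each of the following cases.
\begin{itemize}
\item[(a)] For some fixed $r>2$ and $C_0$, every function $f(x)=x^\top Gx-b$ satisfies
$\|f\|_{L^r(P_n)}\le C_0\|f\|_{L^2(P_n)}<\infty$.
\item[(b)] $x=\Sigma^{1/2}\xi$, where the coordinates of $\xi$ are IID from a fixed
atomless law with infinite fourth moment, and this law either has mean zero and finite
variance or is symmetric.
\end{itemize}
\end{cor}

Under any log-concave law, polynomials of degree at most two satisfy
$\|f\|_4\le C_0\|f\|_2$ with an absolute constant (Bourgain, 1991; Carbery and Wright,
2001). So (a) covers all log-concave populations. It also covers their mixtures with
weights bounded away from zero, since such mixing only changes $C_0$.

For the power, let $\beta(d)=\Phi(d-z_{\alpha/2})+\Phi(-d-z_{\alpha/2})$, and consider
the alternatives $\Sigma_1=(1+a/n_1)\Sigma_2$ of Koo et al.\ (2019).

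\begin{cor}\label{cor:4}
Assume \eqref{eq:ass} and \eqref{eq:cond}, and multiply sample 1 by
$(1+a/n_1)^{1/2}$ for a fixed $a$. The test that rejects when $|\Kh|>z_{\alpha/2}$ has
power
\begin{equation}\label{eq:power}
\E\,\beta\bigg(ac(1-c)\sqrt{\frac{1-\nu}{\nu V_n}}\bigg)+o(1)\ \le\
\beta\bigg(a\sqrt{\frac{(1-\nu)(1-c)}{2\nu c}}\bigg)+o(1),
\end{equation}
where $V_n$ is computed before the multiplication.
\end{cor}

Thus the noncentrality is at most $1/c$ times its value for normal data. For IID
components, \eqref{eq:iid} gives the smaller factor $1/\sqrt c$.

\section{Numerical study}

Table \ref{tab:1} evaluates the left side of \eqref{eq:power} at the four largest
settings of Koo et al.\ (2019), with $V_n$ replaced by \eqref{eq:iid}. The last column
is the right side of \eqref{eq:power}. We ran no new simulations. The numbers in
parentheses are the empirical powers of the statistic $\mathcal K$ in their Tables 1
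and 2.

\begin{table}[htb!]
\centering
\begin{tabular}{ccccc}
\hline
$(n_1,n_2,p)$ & normal & uniform & $\Delta=-2$ & upper bound\\ \hline
$(360,320,400)$ & 0.17 (0.188) & 0.21 (0.212) & 0.25 & 0.39\\
$(288,400,360)$ & 0.24 (0.251) & 0.32 (0.310) & 0.41 & 0.67\\
$(400,288,360)$ & 0.15 (0.145) & 0.19 (0.199) & 0.24 & 0.40\\
$(400,400,360)$ & 0.18 (0.195) & 0.25 (0.252) & 0.35 & 0.65\\ \hline
\end{tabular}
\caption{Asymptotic powers at $a=3$ and the 5\% level.}
\label{tab:1}
\end{table}

\section{Conclusion}

The permutation variance of the trace has a positive lower limit over all populations,
and this limit lies strictly below the range of the IID component model. As a result,
the studentized trace is asymptotically normal whenever the leverage scores are
uniformly close to $p/n$, and whenever the variance diverges.

Two restrictions should be kept in mind. First, our null hypothesis is that the
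populations are equal, whereas Koo et al.\ (2019) allow different kurtoses. Equality
of covariance matrices alone cannot suffice at this generality, because a rare
component can change a covariance matrix without appearing in the sample. Second, the
constant in Theorem \ref{thm:1} is attained on an event of limiting probability
$e^{-1/c^2}$. We do not claim that the unconditional power bound in \eqref{eq:power}
is attained.

\section*{Appendix: Proofs}

We use four known results. For a kernel $F$ on a probability space, let
\[
\|F\|_\square=\sup_{|f|,|f'|\le1}\iint f(x)F(x,y)f'(y).
\]
This is within a factor $4$ of the usual cut norm. In this norm a matrix is regarded
as a kernel for the uniform measure. Given a partition, $\Pi$ denotes averaging over
its cells.

\begin{lem}\label{lem:known}
\begin{itemize}
\item[(a)] (Efron and Stein, 1981.) If $f$ is a function of independent variables and
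$f_l$ does not depend on the $l$-th of them, then $\Var f\le\sum_l\E(f-f_l)^2$.
\item[(b)] (H\"oglund, 1978; H\'ajek, 1960.) Let $n_1/n\to\nu\in(0,1)$. Draw $n_1$ of the
numbers $a_{n1},\ldots,a_{nn}$ without replacement, where $\sum_ia_{ni}=0$ and
$\sum_ia_{ni}^2=1$. The Kolmogorov distance between the standardized total and
$N(0,1)$ is at most $C\max_i|a_{ni}|$, and it tends to zero only if
$\max_i|a_{ni}|\to0$.
\item[(c)] (Frieze and Kannan, 1999; Lov\'asz, 2012, Section 9.2.) Let $F$ be a symmetric
kernel with $|F|\le1$ on an atomless standard probability space. For each $R\ge2$
there is a partition into $R$ cells of equal measure with
$\|F-\Pi F\Pi\|_\square\le C/\sqrt{\log R}$.
\item[(d)] (Alon et al., 2003; Lov\'asz, 2012, Lemma 10.6.) For such $F$ and IID points
$x_1,\ldots,x_r$, we have
$\E\|(F(x_i,x_j))_{i,j\le r}\|_\square\le4\|F\|_\square+Cr^{-1/4}$.
\end{itemize}
\end{lem}

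Extend the sample to an infinite IID sequence and fix an integer $L\ge2$. For
$n-\sqrt n\le m\le Ln$, let $A_m=\sum_{i\le m}x_ix_i^\top$ and let
$H=(x_i^\top A_m^{-1}x_j)_{i,j\le m}$ be the hat matrix. Its off-diagonal part is
$H^\circ$. Put
\[
c_m=p/m,\quad\gamma_m=1-c_m,\quad\kappa_m=c_m\gamma_m,\quad
\eta_m=c_{m-1}-c_m=\frac{c_m}{m-1},
\]
\[
h_i=H_{ii},\quad g_i=1-h_i>0,\quad\delta_i=h_i-c_m,\quad
K_{ij}=(H^\circ_{ij})^2,\quad D_{il}=K_{il}/g_l,
\]
\[
V_m=\sum_i\delta_i^2,\qquad W_m=\sum_{i,j}K_{ij}^2,\qquad d_l=\sum_iD_{il}^2 .
\]
We often drop the subscript $m$, except from $c_m$. The symbol $\av$ denotes an average
over the indicated indices, and a superscript $(l)$ means that $x_l$ has been deleted.
The Sherman--Morrison formula and $H^2=H$ give
\begin{equation}\label{eq:id}
\begin{gathered}
H^{(l)}_{ij}=H_{ij}+\frac{H_{il}H_{lj}}{g_l},\qquad\sum_jK_{ij}=h_ig_i,\qquad
\sum_iD_{il}=h_l,\\
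\sum_{l\ne i,j}H_{il}H_{lj}=H_{ij}(1-h_i-h_j)\quad(i\ne j).
\end{gathered}
\end{equation}
In particular $d_l\le1$. The operator norms of $K$ and $H^\circ$ are at most $1$.

\begin{lem}\label{lem:apriori}
For $n-\sqrt n\le m\le Ln$ and large $n$,
\[
\E V_m+\E W_m+\E\sum_ld_l+\Var\,V_m\le C(1+\E V_n),
\]
where $C$ depends only on $c$ and $L$.
\end{lem}

\begin{proof}
At most $CV$ indices have $g_l<\gamma/2$, and $1/g_l=1/\gamma+O(|\delta_l|)$ for the
others. Hence $W\le\sum_ld_l\le C(V+W)$, and any numbers with $|t_l|\le g_l$ satisfy
\begin{equation}\label{eq:heavy}
\sum_l\frac{t_l}{g_l}=\frac1\gamma\sum_lt_l+O\Big(V+\sum_lt_l^2\Big),\qquad
\sum_l\frac{t_l^2}{g_l^2}\le C\Big(V+\sum_lt_l^2\Big).
\end{equation}
By \eqref{eq:id},
\[
V^{(l)}-V=2(K\delta)_l/g_l+d_l-\delta_l^2-(m-1)\eta^2 .
\]
The numbers $t_l=(K\delta)_l$ satisfy $|t_l|\le g_l$, $\sum t_l^2\le V$ and
$\sum t_l=\sum_i\delta_i(h_ig_i-\kappa)=O(V)$. Therefore
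\begin{equation}\label{eq:V}
\sum_l(V^{(l)}-V)=\sum_ld_l+O(1+V),\qquad\sum_l(V^{(l)}-V)^2\le C(1+V+W).
\end{equation}

Next let $N_{ij}=(H^\circ_{ij})^3$ and $t_l=(H^\circ NH^\circ)_{ll}$. Expanding fourth
powers and using $\sum_{i,j}K_{ij}D_{il}D_{jl}\le d_l$, we get
$W^{(l)}-W=4t_l/g_l+O(d_l)$. Here $|t_l|\le g_l$ because $\|N\|\le\|K\|\le1$. Also
$\sum t_l^2\le\|N\|_F^2\le W$, and $|\sum t_l|\le W$ by \eqref{eq:id}. So
\eqref{eq:heavy} gives $\sum_l(W^{(l)}-W)=O(V+W)$.

Put $y_m=1+\E V_m+\E W_m$. Taking expectations yields $|y_{m-1}-y_m|\le Cy_m/m$, so all
the $y_m$ are within a constant factor of $y_n$. From \eqref{eq:V} we also have
\[
1+\E V_{m-1}\ge(1-C/m)(1+\E V_m)+\E W_m/m .
\]
Iteration bounds both $\max_{n<m\le2n}\E V_m$ and $n^{-1}\sum_{n<m\le2n}\E W_m$ by
$C(1+\E V_n)$. Hence $y_n\le C(1+\E V_n)$. The variance bound follows from
\eqref{eq:V} and Lemma \ref{lem:known}(a).
\end{proof}

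\subsection*{Proof of Theorem \ref{thm:1}}

Part (i) is contained in Lemma \ref{lem:apriori}. It remains to prove the lower bound
and its sharpness.

\begin{proof}[Proof of the lower bound part (ii)]
If $\E V_n\to\infty$, then $V_n\to\infty$ in probability by (i). Passing to
subsequences, we may assume that $\E V_n$ is bounded. In this case we prove the
stronger statement
\begin{equation}\label{eq:strong}
\min_b\sum_{i\in I}(h_i-b)^2\ge2c^3(1-c)-o_P(1),\qquad
I=\{i\le n:|\delta_i|\le n^{-1/4}\}.
\end{equation}
Below, $n\le m\le Ln$. Constants $C$ may depend on $c$, $L$ and $\sup\E V_n$, but not on
the parameters introduced later. Terms $o(1)$ and $o_P(1)$ refer to $n\to\infty$ with
all parameters fixed, uniformly in $m$. We use the following fact without comment: if
$X\ge0$, $X\ge Y-o_P(1)$ and $\E Y^2=O(1)$, then $\E X\ge\E Y-o(1)$.

Put $U_{ij}=\sqrt p\,H^\circ_{ij}/\kappa$, $k_{ij}=U_{ij}^2$ and
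$Z_i=\sqrt p\,\delta_i/\kappa$. By Lemma \ref{lem:apriori},
\begin{equation}\label{eq:mom}
\E Z_1^2+\E k_{12}^2+\E(mD_{12})^2\le C,\qquad
\av_jk_{1j}=c_mh_1g_1/\kappa^2=\gamma^{-1}+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 1: a positive semidefinite kernel.}
For a positive definite matrix $A$, let $q(x,y)=x^\top A^{-1}y$ and
$\chi_A(x)=\mathbf 1\{q(x,x)\le2c/(1-c)\}$. Define
\[
F_A(x,y)=p\,q(x,y)^2\chi_A(x)\chi_A(y),\qquad\Sigma_A=\int\chi_A(x)\,xx^\top dP .
\]
The kernel $F_A$ is nonnegative and positive semidefinite.

Fix $r\ge3$ and take $A=\sum_{i=r+1}^mx_ix_i^\top$. For distinct $i,j\le r$, delete the
other indices up to $r$. By \eqref{eq:id}, each deletion changes a given entry of $H$
by $O_P(1/n)$. The resulting $2\times2$ block $H'$ on $\{i,j\}$ satisfies
$({\rm I}-H')^{-1}={\rm I}+(q(x_a,x_b))_{a,b\in\{i,j\}}$. Since
$H'=c_m{\rm I}+O_P(n^{-1/2})$, we get $q(x_i,x_j)=H_{ij}/\gamma^2+O_P(1/n)$. Thus
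\begin{equation}\label{eq:fresh}
\begin{gathered}
k_{ij}=(\gamma/c_m)^2F_A(x_i,x_j)+o_P(1),\\
\E F_A(x_1,x_2)^2\le C,\qquad\Pr\{\chi_A(x_1)=0\}\le C/n .
\end{gathered}
\end{equation}
The second claim holds because $|q(x_1,x_2)|\le C|H'_{12}|$ when both indicators equal
one. The third is Chebyshev's inequality for the leverage score of $x_1$ among
$x_1,x_{r+1},\ldots,x_m$.

We need two estimates involving three points. The first is that, for $s\ge1$,
\begin{equation}\label{eq:tri}
\E\big[k_{12}k_{13}k_{23}\mathbf 1\{k_{12},k_{13},k_{23}\le s\}\big]
\ge\gamma^{-3}-Cs^{-1/3}-o(1).
\end{equation}
To see this, put $f_i=k_{i3}\wedge s^{1/3}$. Positive semidefiniteness of $F_A$,
applied given $A$ and $x_3$, together with \eqref{eq:fresh} gives
$\E(f_1-\gamma^{-1})k_{12}(f_2-\gamma^{-1})\ge-o(1)$. Averaging over the index $2$ and
using \eqref{eq:mom}, we find $\E k_{12}=\gamma^{-1}+o(1)$ and
$\E f_1k_{12}\ge\gamma^{-2}-Cs^{-1/3}-o(1)$. So
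$\E f_1k_{12}f_2\ge\gamma^{-3}-Cs^{-1/3}-o(1)$. By Cauchy--Schwarz, the event that one
of the three entries exceeds $s$ contributes at most $Cs^{2/3}/s$ to this expectation.
This proves \eqref{eq:tri}.

The second estimate is
\begin{equation}\label{eq:cube}
\E\tr\{(\Sigma_AA^{-1})^3\}\le C/n^2 .
\end{equation}
Given $A$, the entry $H'_{12}$ is the value at $(x_1,x_2)$ of the bounded kernel
\[
\sum_{j\ge0}\frac{q(x,y)^{2j+1}}{\{(1+q(x,x))(1+q(y,y))\}^{j+1}} .
\]
Each term is positive semidefinite on $L^2(P)$. The first term has the nonzero
eigenvalues of $\Sigma'A^{-1}$, where
$\Sigma'=\int(1+q(x,x))^{-2}xx^\top dP\succeq\Sigma_A/C$. By monotonicity of
eigenvalues, the left side of \eqref{eq:cube} is at most
$C\,\E H_{12}^{(3)}H_{13}^{(2)}H_{23}^{(1)}$, computed in a sample of size $m-r+3$.
Expand this product by \eqref{eq:id} and use $H_{ij}^2\le g_ig_j$. It is at most
\[
H_{12}H_{13}H_{23}+3\big(K_{12}K_{13}/g_1+K_{12}K_{23}/g_2+K_{13}K_{23}/g_3\big).
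\]
The sum of this expression over all ordered triples of distinct indices is at most
$\tr\{(H^\circ)^3\}+9m\le10m$. This proves \eqref{eq:cube}.

\medskip\noindent\emph{Step 2: a partition of the population.}
We will compare only observations that lie in the same cell of a partition, which
removes the fluctuations that many observations share. Given a nonrandom partition of
$\mathbb R^p$ into $R$ cells of $P$-measure $1/R$, let $w_{ij}=R$ if $x_i$ and $x_j$ lie
in the same cell, and $w_{ij}=0$ otherwise. The matrix $(w_{ij})$ is positive
semidefinite. The quantity $\bar w_m=\max_i\av_jw_{ij}$ is at most $R$, tends to $1$ in
probability, and exceeds $2$ with exponentially small probability. Averaging over the
index $2$ therefore gives $\E w_{12}(Z_1^2+k_{13}^2)\le C$ for large $n$. Define
\[
\Xi_m=\sup_{|a_{ij}|\le1}\av_l\Big(\av_{i,j}w_{ij}a_{ij}\,m(D_{il}-D_{jl})\Big)^2 .
\]
We claim that, for every $\theta>0$, there is an $R$ such that for all large $n$ some
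partition satisfies
\begin{equation}\label{eq:reg}
\E\,\Xi_m\le\theta\qquad(n\le m\le Ln).
\end{equation}

By \eqref{eq:fresh} and Markov's inequality, there are nonrandom points
$x_1^0,\ldots,x_n^0$ such that $A_0=\sum x_i^0x_i^{0\top}$ satisfies
\[
\iint F_{A_0}^2\le C,\qquad P(\chi_{A_0}=0)\le C/n,\qquad
\sum_i\Pr\{\chi_{A_{m_0}}(x_i^0)=0\}\le C,
\]
where $m_0=\lceil n-\sqrt n\rceil$. By monotonicity, the last bound also holds with the
matrix $A$ of Step 1 in place of $A_{m_0}$. Write
\[
\omega(F)=\sup\{\langle\psi,F\psi\rangle:|\psi|\le1,\ \Pi\psi=0\}.
\]
The law $P$ is atomless. Choose the partition by applying Lemma \ref{lem:known}(c) to
$F_{A_0}$ truncated at $(\log R)^{1/4}$. Then $\omega(F_{A_0})\le C(\log R)^{-1/4}$.

We show that the same partition works for the random kernel $F_A$. Splitting the
spectrum of $A_0^{1/2}A^{-1}A_0^{1/2}$ at a level $\Lambda$ gives $A^{-1}=G_1+G_2$ with
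$0\preceq G_1\preceq\Lambda A_0^{-1}$ and $0\preceq G_2\preceq A^{-1}$. The rank of
$G_2$ is at most $\#\{i:\chi_A(x_i^0)=0\}+Cn/\Lambda$. By H\"older's inequality and
\eqref{eq:cube},
\begin{align*}
p\,\E\iint(x^\top G_2y)^2\chi_A(x)\chi_A(y)&=p\,\E\tr\{(\Sigma_AG_2)^2\}\\
&\le p\,(\E\operatorname{rank}G_2)^{1/3}(C/n^2)^{2/3}\le C\Lambda^{-1/3}+o(1).
\end{align*}
Hence replacing $q(x,y)^2$ by $(x^\top G_1y)^2$ changes $F_A$ by at most
$C\Lambda^{-1/6}+o(1)$ in expected $L^1$ norm. For $|\psi|\le1$, put
$\psi'=\psi\chi_A\chi_{A_0}$ and $Q=\int\psi'xx^\top dP$. Then
\[
p\iint\psi'(x)(x^\top G_1y)^2\psi'(y)=p\tr\{(QG_1)^2\}
\le\Lambda^2p\tr\{(QA_0^{-1})^2\}=\Lambda^2\langle\psi',F_{A_0}\psi'\rangle .
\]
Both kernels are bounded in $L^2$, so passing between $\psi$ and $\psi'$ costs $o(1)$
in expectation, uniformly in $\psi$. Therefore
\begin{equation}\label{eq:omega}
\E\,\omega(F_A)\le C\Lambda^{-1/6}+C\Lambda^2(\log R)^{-1/4}+o(1).
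\end{equation}
Cauchy--Schwarz for the form $F_A$ gives
$\|F_A-\Pi F_A\Pi\|_\square\le4\{\omega(F_A)\iint F_A\}^{1/2}$.

It remains to return to the sample. For an $m\times m$ matrix $F$, put
\[
\zeta_m(F)=\sup_{|a_{ij}|\le1}\av_l\big|\av_{i,j}w_{ij}a_{ij}(F_{il}-F_{jl})\big| .
\]
This seminorm is at most $2\bar w_m\|F\|_\square$, and it vanishes if $F_{il}$ depends
only on the cells of $x_i$ and $x_l$. The column sums of $D$ are at most $1$, so
$\Xi_m\le2\bar w_m\zeta_m(mD)$. Since $mD_{12}=\kappa k_{12}+o_P(1)$, \eqref{eq:mom}
gives, for any $s_0\ge1$,
\[
\E\,\Xi_m\le C\,\E\zeta_m(k\wedge s_0)+C/s_0+o(1).
\]
Fix the maximizing $a_{ij}$ and the signs in $\zeta_m$. The resulting average over
triples equals, up to $CRs_0/r$, the mean of the corresponding averages within all
subsets of size $r$. By exchangeability,
\[
\E\zeta_m(k\wedge s_0)\le\E\zeta_r\big((k_{ij}\wedge s_0)_{i,j\le r}\big)+CRs_0/r .
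\]
Now replace $k_{ij}$ using \eqref{eq:fresh}, subtract the cell averages of the truncated
kernel, and apply Lemma \ref{lem:known}(d) given $A$. Removing the truncation costs
another $C/s_0$. We obtain
\[
\E\,\Xi_m\le C\{\E\,\omega(F_A)\}^{1/2}+C/s_0
+CRs_0\big(r^{-1/4}+\Pr\{\bar w_r>2\}\big)+o(1).
\]
Choose $s_0$, $\Lambda$, $R$ and $r$ large, in this order. With \eqref{eq:omega}, this
proves \eqref{eq:reg}.

\medskip\noindent\emph{Step 3: the off-diagonal entries spread.}
Let $\phi_t(u)=u^2-(|u|-t)_+^2$ be Huber's function. It satisfies $|\phi_t'|\le2t$, and
\begin{equation}\label{eq:huber}
e^2\,\mathbf 1\{|u|,|e|\le t/2\}\le\phi_t(u+e)-\phi_t(u)-\phi_t'(u)e\le\min(e^2,4t|e|).
\end{equation}
In the sample of size $m$, put $u=k_{13}-k_{23}$, $z=Z_1-Z_2$ and
\[
\mathcal I_m=\tfrac12\E\,w_{12}\phi_{t_1}(u),\qquad
\mathcal J_m=\tfrac12\E\,w_{12}\phi_{t_2}(z).
\]
We prove that, with $C_s$ also depending on $s$,
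\begin{equation}\label{eq:I}
\mathcal I_{m-1}-\mathcal I_m\ge
\eta_m\big\{4\gamma_m^{-3}-Cs^{-1/3}-C_s/t_1-Ct_1\sqrt\theta-o(1)\big\}.
\end{equation}

For $l\ge4$, the increment $e_l=u^{(l)}-u$ equals
\[
\Big(\frac{\kappa_m^2}{\kappa_{m-1}^2}-1\Big)u+\frac p{\kappa_{m-1}^2}
\Big\{\frac{2(H_{13}H_{1l}-H_{23}H_{2l})H_{l3}}{g_l}+(D_{1l}-D_{2l})D_{3l}\Big\},
\]
and $\mathcal I_{m-1}=\frac12\E w_{12}\phi_{t_1}(u+e_4)$. We treat the linear term and
the remainder in \eqref{eq:huber} separately.

Put $\lambda=(1-2c_m)/\gamma$, so that $\kappa_{m-1}/\kappa_m=1+\lambda/m+O(n^{-2})$.
Since $\gamma/g_l=1+\delta_l/g_l$, \eqref{eq:id} gives, for $i\ne j$,
\[
\gamma\sum_{l\ne i,j}\frac{H_{il}H_{lj}}{g_l}=H_{ij}(1-h_i-h_j)+\Gamma_{ij},\qquad
\Gamma=H^\circ\operatorname{diag}(\delta_l/g_l)H^\circ .
\]
The indices with $g_l\ge\gamma/2$ contribute at most $C\sqrt V$ to $\|\Gamma\|_F$, and
each other index contributes at most $1$. So
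$\sum_{i,j}|H_{ij}\Gamma_{ij}|\le C\sqrt n(1+V)$ and
$p\,\E|H_{13}\Gamma_{13}|=O(n^{-1/2})$. By \eqref{eq:mom}, the terms with $l\le2$ and
the term $k_{13}(\delta_1+\delta_3)$ also contribute $O(n^{-1/2})$ in $L^1$. The
multiples $-2\lambda u$ and $2\lambda u$ cancel, leaving
\[
\sum_{l\ge4}e_l=\frac{c_m}{\kappa_{m-1}^2}\av_l\{m(D_{1l}-D_{2l})\,mD_{3l}\}
+o(1)\quad\mbox{in }L^1 .
\]
Multiply by $w_{12}\phi_{t_1}'(u)$ and average over all choices of the three indices.
For each value of the third index, the definition of $\Xi_m$ applies. Cauchy--Schwarz,
\eqref{eq:mom} and \eqref{eq:reg} give
\[
|\E w_{12}\phi_{t_1}'(u)e_4|\le\{Ct_1\sqrt\theta+o(1)\}/n .
\]

For the remainder, put $X_i=U_{i3}U_{i4}U_{34}$ and
$Y_i=X_i\mathbf 1\{k_{i3},k_{i4},k_{34}\le s\}$. Then
$\sqrt p\,e_4=2c_m(X_1-X_2)+o_P(1)$. The inequality $x^2\ge2xy-y^2$ gives
\[
(X_1-X_2)^2\ge Y:=Y_1^2+Y_2^2+2Y_1Y_2-2X_1Y_2-2X_2Y_1 .
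\]
We estimate the three kinds of terms.
\begin{itemize}
\item By \eqref{eq:tri}, $\E w_{12}Y_1^2=\E Y_1^2+o(1)\ge\gamma^{-3}-Cs^{-1/3}-o(1)$.
\item Since $(w_{ij})$ is positive semidefinite and the $Y_i$ are bounded, averaging
over the first two indices gives $\E w_{12}Y_1Y_2\ge-o(1)$.
\item We have $\E w_{12}X_1Y_2=o(1)$. Indeed, $U_{34}Y_2$ is bounded. Up to $o(1)$ in
$L^1$, the average of $w_{i2}U_{i3}U_{i4}$ over $i$ is a bounded multiple of
$(H^\circ JH^\circ)_{34}$, where $J$ is the diagonal indicator matrix of one of the $R$
cells. For each cell this entry has mean square at most $1/(m-1)$, because
$\|H^\circ JH^\circ\|_F^2\le m$.
\end{itemize}
Finally $\E w_{12}Y^2\le C_s$, so the restriction to $\{|u|\le t_1/2\}$ costs at most
$C_s/t_1$. Since $c_m^2/p=\eta_m(1+o(1))$, the lower bound in \eqref{eq:huber} yields
\eqref{eq:I}.

\medskip\noindent\emph{Step 4: the diagonal entries spread.}
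For $l\ge3$, now let
\[
e_l=z^{(l)}-z=\Big(\frac{\kappa_m}{\kappa_{m-1}}-1\Big)z
+\frac{\sqrt p}{\kappa_{m-1}}(D_{1l}-D_{2l}).
\]
By \eqref{eq:id},
$\sum_lD_{il}=c_m+\lambda\delta_i-\delta_i^2/\gamma+(D\delta)_i/\gamma$. The multiples
of $z$ cancel again, and
\[
\sum_{l\ge3}e_l=\gamma^{-1}\av_l\{m(D_{1l}-D_{2l})Z_l\}+o(1)\quad\mbox{in }L^1 .
\]
As before, $|\E w_{12}\phi_{t_2}'(z)e_3|\le\{Ct_2\sqrt\theta+o(1)\}/n$. For the
remainder we have $\sqrt p\,e_3=c_mu+o_P(1)$ and $u^2\ge\phi_{t_1}(u)$. Since
$\phi_{t_1}(u)\le2t_1|u|$, the restriction to $\{|z|\le t_2/2\}$ costs at most
$Ct_1/t_2$. Thus
\begin{equation}\label{eq:J}
\mathcal J_{m-1}-\mathcal J_m\ge
\eta_m\big\{\mathcal I_m-Ct_1/t_2-Ct_2\sqrt\theta-o(1)\big\}.
\end{equation}

Sum \eqref{eq:I} and \eqref{eq:J} downward from $m=Ln$, where both quantities are
nonnegative. The main terms are Riemann sums in $c_m$, and they contribute to
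$\mathcal J_n$ the amount
\[
\int_{c/L}^c\int_{c/L}^y\frac4{(1-t)^3}\,dt\,dy+o(1).
\]
The integral tends to $2c^2/(1-c)$ as $L\to\infty$. Given $\epsilon>0$, choose $L$, $s$,
$t_1$ and $t_2$ large, in this order. For all sufficiently small $\theta$ and then all
large $n$,
\begin{equation}\label{eq:mean}
\mathcal J_n\ge2c^2/(1-c)-\epsilon .
\end{equation}

\medskip\noindent\emph{Step 5: from the mean to a bound in probability.}
Take $m=n$ and $\Psi=\frac12\av_{i,j}w_{ij}\phi_{t_2}(Z_i-Z_j)$, so that
$\E\Psi=(1-1/n)\mathcal J_n$. Form $\Psi_l$ by omitting the terms with $l\in\{i,j\}$ and
replacing each $Z_i$ by $Z_i+\sqrt p\,D_{il}/\kappa$. Then $\Psi_l$ does not depend on
$x_l$. By \eqref{eq:huber},
\begin{align*}
\Psi_l-\Psi={}&\frac{\sqrt p}{2\kappa}\av_{i,j}w_{ij}\phi_{t_2}'(Z_i-Z_j)(D_{il}-D_{jl})\\
&+O\Big(d_l\wedge n^{-1/2}+\frac{1+|Z_l|+\av_j|Z_j|}n\Big),
\end{align*}
where the implied constant may depend on $R$ and $t_2$. The squares of the first term
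sum to at most $Ct_2^2\,\Xi_n$. The squares of the second have expected sum
$O(n^{-1/2})$, by Lemma \ref{lem:apriori}. Lemma \ref{lem:known}(a) therefore gives
$\Var\,\Psi\le Ct_2^2\theta+o(1)$, which is below $\epsilon^3$ for small $\theta$.

The terms of $\Psi$ with $i\notin I$ or $j\notin I$ contribute $o_P(1)$, because
$\phi_{t_2}$ grows linearly. Since $(w_{ij})$ is positive semidefinite,
\[
\Psi-o_P(1)\le\frac1{2n^2}\sum_{i,j\in I}w_{ij}(Z_i-Z_j)^2
\le\frac{\bar w_n}{c_n\gamma_n^2}\min_b\sum_{i\in I}(h_i-b)^2 .
\]
As $\epsilon$ is arbitrary, \eqref{eq:mean} and Chebyshev's inequality prove
\eqref{eq:strong}.
\end{proof}

\begin{proof}[Proof of the sharpness part (iii)]
Write $\gamma=1-c$. When $p$ is a power of $4$, Kerdock codes give $p/2+1$ orthonormal
bases of $\mathbb R^p$ such that vectors from different bases have inner product
$\pm p^{-1/2}$ (Calderbank et al., 1997). Let $v$ and $v'$ be independent and uniform on
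these $N=p(p+2)/2$ vectors. Then
\[
\E\langle v,v'\rangle^4=\frac{1+(N-p)/p^2}N=\frac3{p(p+2)} .
\]
The squared distance from $\E v^{\otimes4}$ to the fourth moment tensor of the uniform
law on the unit sphere is $\E\langle v,v'\rangle^4-3/\{p(p+2)\}=0$. So $v$ has the
fourth moments of that law, and hence also its second moments.

Fix $\rho\in(0,1)$. With $\xi\sim N(0,{\rm I}_p)$ and a fair sign, independent of each
other and of $v$, let $P$ be the law of
\[
x=\pm\sqrt p\,y/|y|,\qquad y=\sqrt\rho\,v+\sqrt{(1-\rho)/p}\;\xi .
\]
It gives no mass to hyperplanes. By rotational equivariance, $\E[x^{\otimes4}\mid v]$ is
a fixed combination of the symmetrizations of $v^{\otimes4}$,
$v^{\otimes2}\otimes{\rm I}$ and ${\rm I}\otimes{\rm I}$. So $x$, like $\sqrt p\,v$, has
the second and fourth moments of the uniform law on the sphere of radius $\sqrt p$. For
symmetric $G$, this means
\begin{equation}\label{eq:design}
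\E x^\top Gx=\tr G,\qquad
\Var(x^\top Gx)=\frac{2p}{p+2}\Big\{\tr G^2-\frac{(\tr G)^2}p\Big\}.
\end{equation}

Let $\mathcal G$ be the event that every sum of $n-2$ of the matrices $x_ix_i^\top$ has
inverse of norm at most $C/n$. For a suitable $C=C(c,\rho)$, its complement has
exponentially small probability. To see this, let $Y$ have $n-2$ of the $y_i^\top$ as
rows, condition on the $v_i$, and fix a unit vector $e$. Then
$1/e^\top(Y^\top Y)^{-1}e$ is the squared distance from $Ye$ to $Y(e^\perp)$. This is
$(1-\rho)/p$ times a noncentral chi-square variable with $n-1-p$ degrees of freedom.
For a small enough constant $b$, it is below $b$ with probability at most
$9^{-p}\exp(-n)$. A union bound over a $1/4$-net of size $9^p$ and over the choices of
rows gives $\|(Y^\top Y)^{-1}\|\le2/b$. Finally, $\max_i|y_i|\le2$ outside an event of
exponentially small probability.

The Marchenko--Pastur law holds for IID isotropic vectors whenever
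$\Var(x^\top Gx)=o(n^2)$ for all $G$ of bounded norm (Bai and Zhou, 2008). By
\eqref{eq:design} it holds here. So any sum $A$ of $n$, $n-1$ or $n-2$ of the
$x_ix_i^\top$ satisfies $\tr A^{-1}\to c/\gamma$ and $n\tr A^{-2}\to c/\gamma^3$ in
probability.

Put $A_{(i)}=A_n-x_ix_i^\top$, $q_i=x_i^\top A_{(i)}^{-1}x_i$,
$\tau_i=\tr A_{(i)}^{-1}$ and $\tau=\tr A_n^{-1}$. On $\mathcal G$ we have
$|\tau_i-\tau|\le C/n$. Also
\begin{equation}\label{eq:hq}
h_i-\frac\tau{1+\tau}=\frac{q_i-\tau}{(1+q_i)(1+\tau)} .
\end{equation}
With \eqref{eq:design}, this shows that $\E V_n$ is bounded, so \eqref{eq:strong} applies.

Let $\mathcal N$ be the event that $v_1,\ldots,v_n$ are distinct. Let $\mathcal N'$ be the
event that $v_2,\ldots,v_n$ are distinct and $\|A_{(1)}^{-1}\|\le C/n$. Since
$n^2/N\to2/c^2$, both have limiting probability $\pi_0=e^{-1/c^2}$. By
\eqref{eq:design},
\[
n\,\E[(q_1-\tau_1)^2;\mathcal N']\to2c^2\gamma^{-3}\pi_0 .
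\]
Part of this limit comes from the rare events $\{v_1=v_j\}$, which are disjoint on
$\mathcal N'$. Condition on $v_1=v_2$, and put $A=\sum_{i\ge3}x_ix_i^\top$ and
$q_{ab}=x_a^\top A^{-1}x_b$. Applying \eqref{eq:design} to $\sqrt p\,v_1$, and Chebyshev's
inequality to the Gaussian terms, gives $q_{11},q_{22}\to c/\gamma$ and
$|q_{12}|\to\rho c/\gamma$ in probability. Hence
\[
q_1-\tau_1=q_{11}-\frac{q_{12}^2}{1+q_{22}}-\tau_1\to-\frac{\rho^2c^2}\gamma .
\]
Each event $\{v_1=v_j\}$ has probability $1/N$ and is independent of $\mathcal N'$.
Together they contribute at least $2\rho^4c^2\gamma^{-2}\pi_0-o(1)$. Subtracting, we get
\[
\limsup_n\E\Big[\gamma^4\sum_i(q_i-\tau)^2\,\Big|\,\mathcal N\cap\mathcal G\Big]
\le2c^3\gamma+2c^2\gamma^2(1-\rho^4).
\]

Split $\gamma^4\sum_i(q_i-\tau)^2=X+X'$ according to whether $i\in I$. The denominator in
\eqref{eq:hq} is always at least $1$, and it is $\gamma^{-2}+o_P(1)$ uniformly on $I$.
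So $X\ge2c^3\gamma-o_P(1)$ by \eqref{eq:strong}, and
$V_n\le X+\gamma^{-4}X'+o_P(1)$. Markov's inequality applied to
$(X-2c^3\gamma)_++X'$ gives
\[
\limsup_n\Pr\{V_n>2c^3\gamma+\epsilon\mid\mathcal N\}\le\frac{4(1-\rho^4)}{\gamma^2\epsilon}.
\]
Letting $\rho=\rho_n\uparrow1$ slowly enough, and using (ii), proves (iii).
\end{proof}

\subsection*{Proofs of Theorem \ref{thm:2} and the corollaries}

In each proof we may pass to a subsequence along which $\E V_n$ is bounded or tends to
infinity.

\begin{proof}[Proof of Theorem \ref{thm:2}]
By Theorem \ref{thm:1}(ii), $\sigma_n$ is bounded away from zero. The ratio $\E V_n/V_n$
is $O_P(1)$, by part (ii) in the bounded case and by part (i) otherwise. Its reciprocal
is $O_P(1)$ by Markov's inequality. So \eqref{eq:cond} is equivalent to
$M_n/\sqrt{V_n}\to0$ in probability. By Lemma \ref{lem:known}(b), applied given the
pooled sample, this is equivalent to $\mathcal D_n\to0$ in probability. The
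unconditional Kolmogorov distance is at most $\E\mathcal D_n$, and the two sufficient
conditions follow because $M_n\le1$. Finally, if $\E V_n\ge1$, part (i) gives
\[
\E\mathcal D_n\le C(\E V_n)^{-1/2}+\Pr\{V_n<\E V_n/2\}\le C/\sigma_n .
\]
If $\E V_n<1$, the bound is trivial.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:3}]
(a) We may assume that $r\le4$ and that $\E V_n$ is bounded. Condition on
$A=\sum_{i=2}^nx_ix_i^\top$. Put $f(x)=x^\top A^{-1}x-c_n/\gamma_n$ and
$\mu=\|f\|_{L^2(P)}\wedge1$. Then $|\delta_1|$ is within constant factors of
$|f(x_1)|\wedge1$. The hypothesis and the Paley--Zygmund inequality give
\[
\E[|\delta_1|^r\mid A]\le C\mu^r,\qquad\mu^2\le C\,\E[\delta_1^2\mid A].
\]
Square the second inequality and work in a sample of size $n+1$. By Lemma
\ref{lem:apriori},
\[
\E\mu^4\le C\,\E\big(\delta_1^{(2)}\delta_2^{(1)}\big)^2
\le C\,\E\big(\delta_1^2\delta_2^2+D_{12}^2+\eta^2\big)
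\le C(1+\E V_{n+1}^2)/n^2\le C/n^2 .
\]
Hence $\E M_n^r\le Cn\,\E\mu^r\le Cn^{1-r/2}\to0$.

(b) We show that $\E V_n\to\infty$. By invariance, take $\Sigma={\rm I}$. Let
$y\in\mathbb R^n$ be the first column of the data matrix, and let $Q$ project onto the
orthogonal complement of the other columns. Then $Q$ is independent of $y$,
$\E Q_{11}\ge\gamma_n$, and $h_1=1-Q_{11}+(Qy)_1^2/|Qy|^2$. Put
$f_n(t)=n\,\E[(Qy)_1^2/|Qy|^2\mid y_1=t]$, so that $\E f_n(y_1)=1$. Bessel's inequality
over the $p$ independent coordinates of $x_1$ gives
\[
\E V_n=n\Var\,h_1\ge c_n\{\E f_n(y_1)^2-1\}.
\]
If the law has mean zero and, after scaling, variance one, Cauchy--Schwarz gives
$f_n(t)\ge n\gamma_n^2t^2/(t^2+n-1)$. Fatou's lemma then yields
$\E f_n(y_1)^2\to\infty$.

If the law is symmetric with infinite variance, averaging over signs gives
$f_n\ge\gamma_n^2\tilde f_n$, where $\tilde f_n(t)=n\,\E[t^2/|y|^2\mid y_1=t]$. We have
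$\E\tilde f_n(y_1)=1$. Also $\tilde f_n\to0$ pointwise, because
$\Pr\{\sum_{i\ge2}y_i^2\le bn\}$ is exponentially small for every $b$. Hence
$\E\tilde f_n(y_1)^2\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:4}]
Put $t=a/n_1$. The multiplication changes each leverage score by $O(1/n)$. By Theorem
\ref{thm:1}(ii), it changes $\hat\sigma_n$ by a factor $1+o_P(1)$. It sends each
eigenvalue $\ell$ of $\mathbf B_n$ to $\ell(1+t)/(1+t\ell)$. So it adds $tQ_n+O(1/n)$ to
$T_n$, where
\[
Q_n=\tr\mathbf B_n({\rm I}-\mathbf B_n)=\sum_{i\le n_1<j}K_{ij},\qquad
\E Q_n=\frac{n_1n_2}{n(n-1)}(n\kappa_n-\E V_n).
\]
If $\E V_n\to\infty$, this bounded shift is negligible, and both the power and the left
side of \eqref{eq:power} tend to $\alpha$. Suppose instead that $\E V_n$ is bounded. By
\eqref{eq:id}, a deletion changes $Q_n$ by $O(1)$, so $\Var\,Q_n=O(n)$ and
$tQ_n\to a(1-\nu)c(1-c)$ in probability. The power formula now follows from
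$\mathcal D_n\to0$, since $V_n$ is a function of the unordered pooled sample. The
inequality follows from Theorem \ref{thm:1}(ii).
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling
and approximation of MAX-CSPs. \emph{J. Comput. System Sci.} 67.

Bai, Z., Hu, J., Pan, G. and Zhou, W. (2015). Convergence of the empirical spectral
distribution function of Beta matrices. \emph{Bernoulli} 21.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence
structures in columns. \emph{Statist. Sinica} 18.

Bourgain, J. (1991). On the distribution of polynomials on high dimensional convex sets.
\emph{Lecture Notes in Math.} 1469.

Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests.
\emph{Biometrika} 49.

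Calderbank, A. R., Cameron, P. J., Kantor, W. M. and Seidel, J. J. (1997).
$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets.
\emph{Proc. London Math. Soc.} 75.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for
polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8.

Derezi\'nski, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear
regression. \emph{J. Mach. Learn. Res.} 19.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications.
\emph{Combinatorica} 19.

Gu\'edon, O., Lytova, A., Pajor, A. and Pastur, L. (2014). The central limit theorem for
linear eigenvalue statistics of the sum of independent random matrices of rank one. In
\emph{Spectral Theory and Differential Equations}. Amer. Math. Soc.

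Haikin, M., Zamir, R. and Gavish, M. (2018). Frame moments and Welch bound with erasures.
\emph{Proc. IEEE Int. Symp. Inform. Theory}.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite
population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5.

H\"oglund, T. (1978). Sampling from a finite population: a remainder term estimate.
\emph{Scand. J. Statist.} 5.

Hu, J., Li, W., Liu, Z. and Zhou, W. (2019). High-dimensional covariance matrices in
elliptical distributions with application to spherical test. \emph{Ann. Statist.} 47.

Koo, T., Cho, S. and Lim, J. (2019). An invariant test for equality of two large scale
covariance matrices. arXiv:1911.06006.

Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. Amer. Math. Soc.

Mardia, K. V. (1974). Applications of some measures of multivariate skewness and kurtosis
in testing normality and robustness studies. \emph{Sankhy\=a B} 36.

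Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of
sample covariance matrices. \emph{Ann. Statist.} 50.

Zhang, Q., Hu, J. and Bai, Z. (2020). Modified Pillai's trace statistics for two
high-dimensional sample covariance matrices. arXiv:2001.00397.

Zheng, S. (2012). Central limit theorems for linear spectral statistics of large
dimensional $F$-matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48.
\par}

\end{document}
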